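# Two Checks per Step: Optimal Sampling Under Many Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing requirements on a Bayesian model, such as a cap on its loss at every example in a reference set, truncates its posterior by a large number $m$ of convex constraints. Existing samplers for general convex constraints examine all of them at each step, and their guarantees in $d$ dimensions call for at least order $md$ constraint checks. We propose a Langevin sampler that checks two constraints per step, drawn from a learned distribution, and only occasionally makes a full pass. For a strongly log-concave target with constant Slater margin, it reaches any fixed per-coordinate Wasserstein accuracy from a cold start with $\tilde O(md^{1/3}+d^{5/3})$ checks. We prove that every randomized algorithm needs $\tilde\Omega(md^{1/3})$ checks. This determines the complexity, up to logarithmic factors, whenever $m\ge d^{4/3}$. Sampling in total variation is strictly harder: it needs $\Omega(m\sqrt d)$ checks.

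## 1 Introduction

Prior knowledge in machine learning often takes the form of constraints. A regression function may have to be monotonic, a classifier may have to perform acceptably on each of many subpopulations, or a controller may have to be safe in each of many scenarios. To quantify the uncertainty that remains, one samples from a distribution restricted to the feasible set. If there is a constraint for each example or scenario, then even testing a single point for feasibility requires a pass over a large dataset.

Standard samplers treat the feasible set as a single object. Langevin methods project onto it or penalize leaving it (Brosse et al., 2017; Bubeck et al., 2018; Gürbüzbalaban et al., 2024). Geometric walks and proximal samplers call a membership or separation oracle (e.g. Kook et al., 2024; Dang and Liang, 2026; Liu et al., 2026). Each of these operations involves all $m$ constraints. Mangoubi and Vishnoi (2019) took up the open problem of making a step cheaper than a membership test, and solved it for nearly isotropic polytopes with a warm start. Their argument needs a typical point to be far from any given hyperplane, which has no analogue for curved boundaries. For general convex constraints, we know of no sampler that avoids a full pass per step, and of no bound on how many passes are necessary.

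More is known about optimization. The LightTouch algorithm of Cotter et al. (2016) moves the constraints into a penalty, learns a distribution over them by multiplicative updates, and differentiates a sampled constraint at each step. It can learn this distribution cheaply because it remembers old constraint values, which stay accurate as long as the iterate moves slowly.

A sampler's iterate does not move slowly, since it is continually perturbed by noise. Our starting observation is that the *distribution* of the iterate can be made to move slowly, and that this suffices. Lipschitz constraints concentrate, so values remembered from one sample also describe a fresh sample from a nearby distribution. We build a sequence of distributions along which a free energy increases, and charge each failure of the memory to this increase. The small errors that remain are removed by drawing *two* constraints and using the more violated. We call the resulting algorithm PairSampler, and analyze it in Section 3.

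Quantitatively, we ask for 2-Wasserstein error $\epsilon\sqrt d$, which is a root-mean-square error of $\epsilon$ per coordinate. For fixed $\epsilon$ and Slater margin, the number of constraint checks falls from $\tilde O(md)$ to $\tilde O(md^{1/3}+d^{5/3})$. In Section 4 we show that the exponent $1/3$ is optimal, already for a truncated Gaussian.

Our bounds do not match in their dependence on $\epsilon$. We do show that a polynomial dependence is unavoidable, and that no sampler can achieve small total variation error with $\tilde O(d^{1/3})$ passes. Section 5 compares these results with earlier ones, and Section 6 discusses implementation.

## 2 Heavily Constrained Sampling

**Table 1:** Notation.

| Symbol | Description | Definition |
|---|---|---|
| $\mathcal K$ | Feasible set | $\{x: g_i(x)\le0\text{ for all }i\}$ |
| $r$ | Slater margin | $g_i(0)\le -r$ |
| $v$ | Vector of violations | $v_i(x)=\max\{0,g_i(x)\}$ |
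| $F$ | Full penalty | $\gamma\max_i v_i$ |
| $\pi_\gamma$ | Penalized target | $\propto e^{-f-F}$ |
| $\psi_y$ | Localized potential | $f(x)+\lVert x-y\rVert^2/2\eta$ |
| $A_y(U)$ | Free energy of a penalty $U$ | $-\ln\int e^{-\psi_y-U}$ |
| $\nu_{y,U}$ | Localized distribution | $\propto e^{-\psi_y-U}$ |
| $\mu$ | Remembered violations | |
| $W$ | 2-Wasserstein distance | |

We wish to sample from
$$\pi(x)\propto e^{-f(x)}\,\mathbf 1\{g_i(x)\le0\ \text{ for all } i\in\{1,\dots,m\}\},\qquad x\in\mathbb R^d,$$
under the following standing assumptions:

- $f$ is $1$-strongly convex and $d$-smooth, and $f(0)-\min f\le d$.
- Each $g_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and $g_i(0)\le-r$ for a known $r\in(0,1]$.

Thus we know a strictly feasible point within $O(\sqrt d)$ of the unconstrained mode. The constraints need not be smooth, and no warm start is given. The function $f$ is known. A *constraint check* returns the value and a subgradient of one $g_i$ at one point, and a *pass* checks all $m$ constraints at a point. The notation $\tilde O$ hides powers of $\ln(md/r\epsilon)$.

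### 2.1 FullSampler: Langevin on a Penalty

The first lemma is a sampling counterpart of the exact penalty used by Cotter et al. (2016).

**Lemma 1.** *Let $\Gamma\ge1$ and $\gamma=8\Gamma d/r$. Then $W(\pi_\gamma,\pi)\le1$ and $\mathbb E_{\pi_\gamma}F\le2/\Gamma$.*

*Proof.* In Appendix A. ∎

We sample from penalized distributions using Algorithm 1, a stochastic subgradient Langevin method whose analysis follows Durmus et al. (2019).

> **Algorithm 1 (Langevin).** Inputs: potential $\psi$, penalty $U$, tolerance $\kappa$. The step size $s$ and the counts $T_0,T_1$ are given in Appendix A.
>
> 1. Let $z_0=\operatorname{argmin}\psi$.
> 2. For $t=1$ to $T_0+T_1$:
>    - Let $x_t=z_{t-1}-s\nabla\psi(z_{t-1})+\sqrt{2s}\,\xi_t$, with $\xi_t\sim\mathcal N(0,I)$.
>    - Let $z_t=x_t-s\Delta_t$, with $\Delta_t$ a stochastic subgradient of $U$ at $x_t$.
> 3. Return $x_t$ for a uniformly random $t\in\{T_0+1,\dots,T_0+T_1\}$.

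**Lemma 2.** *Let $\psi$ be $\alpha$-strongly convex and $\beta$-smooth, with $\alpha\ge1$. Let $U$ be convex, with unbiased stochastic subgradients of norm at most $M$, where $M\ge\sqrt d$. For $0<\kappa\le d$, Algorithm 1 takes $\tilde O((M^2+\beta d)/\alpha\kappa)$ steps, and the law $\rho$ of its output satisfies $\mathrm{KL}(\rho\|\nu)\le\kappa$, where $\nu\propto e^{-\psi-U}$.*

*Proof.* In Appendix A. ∎

Our baseline, FullSampler, is Algorithm 1 with $\psi=f$, $U=F$ and $\kappa$ of order $\epsilon^2d$. A subgradient of $F$ costs a pass, so it makes $\tilde O(md/\epsilon^2r^2)$ checks.

### 2.2 The Slater Margin

**Loss caps.** Suppose that each of $m$ convex $1$-Lipschitz losses must stay below a threshold. If a reference model meets every threshold with room $r$ to spare, then we may take it as the origin.

**Intersections of convex sets.** Suppose that $\mathcal K$ is an intersection of closed convex sets, each containing the unit ball. Taking $g_i$ to be the gauge function of the $i$th set, minus one, gives $r=1$. Our hard instances have this form.

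## 3 Sampling with Two Checks per Step

We first identify what a cheap substitute for $F$ must accomplish, then show how to learn one, and finally assemble the sampler.

### 3.1 What a Substitute Penalty Must Do

In optimization, a single distribution over the constraints, the optimal Lagrange multiplier, can stand in for their maximum. In sampling this fails, because different samples are close to violating different constraints. It becomes approximately true once the target is localized.

We localize using the proximal sampler of Lee et al. (2021). From $x$, it draws $y\sim\mathcal N(x,\eta I)$ and then $x'\sim\nu_{y,F}$, a transition that preserves $\pi_\gamma$. Under $\nu_{y,F}$ each constraint fluctuates by only $O(\sqrt\eta)$, and a single multiplier captures most of the free energy.

**Lemma 3.** *For each $y$ there is a probability vector $\lambda$ with*
$$A_y(\gamma\langle\lambda,v\rangle)\ge A_y(F)-\gamma\sqrt{2\eta\ln m}.$$

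Moreover, the free energy is essentially all that a substitute has to get right.

**Lemma 4.** *If $U$ is convex and $0\le U\le\Gamma F$, then for all $y$ and $y^*$,*
$$W^2(\nu_{y,U},\nu_{y^*,F})\le\frac{\|y-y^*\|^2}{(1+\eta)^2}+2\eta\left(A_y(F)-A_y(U)+\Gamma\,\mathbb E_{\nu_{y^*,F}}F\right).$$

*Proofs.* In Appendix B.1. ∎

The first term is the known contraction of the exact proximal sampler (Lee et al., 2021; Chen et al., 2022). The second carries a factor of $\eta$, so a free energy deficit of $\delta$ at every step adds only $O(\delta)$ to the final squared distance. We can therefore afford $\delta\approx\epsilon^2d$. By Lemma 3 this permits a step size $\eta$ that depends only logarithmically on $d$.

Specifically, we set
$$\delta=\frac{\epsilon^2d}{16},\qquad \Gamma=65L^2,\qquad\gamma=\frac{8\Gamma d}{r},\qquad\eta=\frac{\delta^2}{2L\gamma^2},\qquad N=\lceil2^{12}L\delta^{1/3}\rceil.$$
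Here $L=\lceil C\ln(2md/r)\rceil$, and $C$ is a universal constant large enough that $L\ge\ln 2m$ and $2^L\ge4\gamma^2$. For the rest of this section we assume that $\epsilon\le1$ and $\epsilon^2d\ge\max\{\sqrt d,2^{10}\}$.

### 3.2 Learn: Choosing Constraints from Memory

As in LightTouch, we maintain a multiplicatively updated distribution $p$ over the constraints and a vector $\mu$ of remembered violations. We use $\mu$ to anticipate the next update, in the manner of optimistic mirror descent (Rakhlin and Sridharan, 2013), forming $q_i\propto p_ie^{\tau\mu_i}$. We then add to our penalty a small multiple of
$$u_q(x)=\mathbb E_{i,j\sim q}\max\{v_i(x),v_j(x)\},$$
where $i$ and $j$ are independent. A stochastic subgradient of any nonnegative combination of such functions costs two checks: choose a term in proportion to its weight, draw its pair, and rescale by the total weight.

Taking the better of two draws is a familiar device in load balancing (Azar et al., 1999). Here it makes moderate errors in the memory cost nothing.

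**Lemma 5.** *Let $p$ be a probability vector, $\tau>0$, and $q_i\propto p_ie^{\tau\mu_i}$. If $\tau\|a-\mu\|_\infty\le1/3$, then*
$$\frac1\tau\ln\sum_ip_ie^{\tau a_i}\le\mathbb E_{i,j\sim q}\max\{a_i,a_j\}.$$

*Proof.* In Appendix B.2. ∎

If the error exceeds this threshold, then we call the round *stale* and skip its $p$-update.

> **Algorithm 2 (Learn).** Input: center $y$.
>
> 1. Make a pass at $\operatorname{argmin}\psi_y$. Let $U=\gamma v_i$, where $i$ has the largest violation there.
> 2. For $b=2^L\delta,\,2^{L-1}\delta,\dots,2\delta$, run the following *phase* $L$ times, with $\theta=64\gamma/N$, $\tau=64\gamma L/Nb$ and $\kappa=\delta/2N$:
>    - Let $p$ be uniform, $X_0=\mathrm{Langevin}(\psi_y,U,\kappa)$ and $\mu=v(X_0)$.
>    - For $k=1$ to $N$:
>      - Let $q_i\propto p_ie^{\tau\mu_i}$, and update $U\leftarrow U+\theta u_q$.
>      - Draw $X_k=\mathrm{Langevin}(\psi_y,U,\kappa)$, and make a pass to find $a=v(X_k)$.
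>      - If $\tau\|a-\mu\|_\infty\le1/3$, then update $p_i\leftarrow p_ie^{\tau a_i}$ and normalize.
>      - Update $\mu\leftarrow a$.
> 3. Return $U$.

The choice $N\approx d^{1/3}$ can be understood by ignoring logarithms and taking $\epsilon$ and $r$ to be constants. In the last phases, the free energy has $O(d)$ left to gain, and $\tau\approx1/N$. A stale round means that the distribution moved a distance of about $N$. By Talagrand's inequality, such a move increases the free energy by about $N^2$. There can be only about $d/N^2$ stale rounds, and these are a minority once $N^3\gg d$.

**Lemma 6.** *Algorithm 2 makes $\tilde O(m\delta^{1/3}+\delta^{5/3})$ checks. Its output is convex, and satisfies $0\le U\le\Gamma F$ and $\mathbb E[A_y(F)-A_y(U)]\le3\delta$.*

*Proof.* In Appendix B.2. ∎

### 3.3 PairSampler

> **Algorithm 3 (PairSampler).**
>
> 1. Let $x=\operatorname{argmin}f$.
> 2. Repeat $\lceil L/\eta\rceil$ times:
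>    - Draw $y\sim\mathcal N(x,\eta I)$.
>    - Let $U=\mathrm{Learn}(y)$.
>    - Update $x\leftarrow\mathrm{Langevin}(\psi_y,U,\eta\delta)$.
> 3. Return $x$.

**Theorem 1.** *Suppose that the assumptions of Section 2 hold, $\epsilon\le1$, and $\epsilon^2d\ge\max\{\sqrt d,2^{10}\}$. Then the law $\rho$ of the output of PairSampler satisfies $W(\rho,\pi)\le\epsilon\sqrt d$, and the number of constraint checks is*
$$\tilde O\left(\frac{m\,d^{1/3}}{\epsilon^{10/3}r^2}+\frac{d^{5/3}}{\epsilon^{2/3}r^2}+\frac{d}{\epsilon^6r^4}\right).$$

*Proof.* In Appendix B.3. ∎

The first term counts the passes. The other two count the Langevin steps, and depend on $m$ only through logarithms.

## 4 Lower Bounds

The following results apply to any randomized algorithm with a fixed budget of checks that meets the stated accuracy on every instance of Section 2. Its computation and query locations are unrestricted. Both use $r=1$ and an identity-covariance Gaussian for $e^{-f}$. We write $c,C>0$ for universal constants.

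**Theorem 2.** *If $d\ge C\ln(2md)$, then achieving $W(\rho,\pi)\le\sqrt d/400$ requires at least $c\,m\,(d/\ln(2md))^{1/3}$ checks.*

*Proof.* In Appendix C.1. ∎

The construction adapts the hidden chain of Carmon et al. (2021), in which finding each link takes a constant fraction of a pass. The links must be wide enough to accommodate Gaussian noise, and the whole chain must fit within distance $O(\sqrt d)$ of the origin. These two requirements give it length about $d^{1/3}$.

Together, Theorems 1 and 2 show that **the number of checks needed is $\tilde\Theta(md^{1/3})$** for $m\ge d^{4/3}$ and any fixed $r$ and $\epsilon\le1/400$.

At higher accuracy there is a second, statistical, obstruction.

**Theorem 3.** *If $d\ge C$ and $\epsilon\le c$, then achieving $W(\rho,\pi)\le\epsilon\sqrt d$ requires at least $c\,m\min\{1/\epsilon,\sqrt d\}$ checks. Achieving total variation error $c$ requires at least $c\,m\sqrt d$ checks.*

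*Proof.* In Appendix C.2. ∎

Here $n$ facets are each tilted slightly, with a random sign, along one extra coordinate. The marginal of that coordinate depends on the sum of the signs, so a sampler must find a constant fraction of the facets. A convex set that removes almost no probability mass ensures that only $O(\sqrt n)$ facets can be detected from any one point.

## 5 Theoretical Comparison

**Table 2:** Constraint checks for fixed accuracy and Slater margin, omitting logarithmic factors.

| | Accuracy | Checks |
|---|---|---|
| FullSampler (Durmus et al., 2019, with Lemma 1) | Wasserstein | $md$ |
| **PairSampler** (Theorem 1) | Wasserstein | $md^{1/3}+d^{5/3}$ |
| **Lower bound** (Theorem 2) | Wasserstein | $md^{1/3}$ |
| Gopi et al. (2022) on $\pi_\gamma$, then rejection | Total variation | $md^2$ |
| **Lower bound** (Theorem 3) | Total variation | $md^{1/2}$ |

PairSampler improves on FullSampler once $m\gg d^{2/3}$. The walk of Mangoubi and Vishnoi (2019) checks about $m/d$ constraints per step, but its mixing bound is at least quadratic in $d$. It and other polytope samplers (e.g. Gu et al., 2026) give total variation guarantees, and require linear constraints. Vempala (2026) proves a nearly quadratic lower bound for a single membership oracle, whereas ours concern the dependence on $m$ and allow subgradients. Chamon et al. (2024) combine Langevin steps with multiplier updates for constraints that need only hold in expectation.

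The closest results are for optimization. The maximum of $m$ convex $1$-Lipschitz functions can be minimized to accuracy $h$ over a domain of diameter $R$ with $\tilde O(m(R/h)^{2/3}+(R/h)^2)$ expected checks and constant success probability. This is optimal (Carmon et al., 2021; Asi et al., 2021). Setting $R=\sqrt d$ gives $d^{1/3}$ passes, so drawing a sample takes about as many passes as *one* approximate projection onto $\mathcal K$. Using these solvers inside a projected Langevin method would instead cost at least one pass per step.

Reweighting constraints and solving sampled subproblems goes back to Clarkson (1995). Bounding the number of large moves by a sum of squares is used by Karmarkar et al. (2025) for matrix games. Our analysis applies such a count to distributions, with the free energy as the budget.

## 6 Practical Considerations

Our constants were chosen to simplify the proofs, and we have not evaluated the algorithm experimentally. Two implementation issues deserve comment.

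**Arithmetic.** The vectors $p$ and $q$ change only after a pass, so their $O(m)$ update cost is not paid at every Langevin step. If each $q$ is stored as an alias table, then a step costs two checks, one gradient of $f$, and $\tilde O(d)$ arithmetic.

**Feasibility.** The output may violate some constraints. As in LightTouch, this can be repaired once, at the end. Let $R=3\sqrt d$, and let $X$ be the output projected onto the ball of radius $R$. This adds at most $1$ to the error, since under $\pi$ the norm has mean at most $R$ and variance at most $1$. Over this ball, minimize
$$\phi(x)=\|x-X\|+(R/r)\max_iv_i(x)$$
to accuracy $\epsilon\sqrt d$, keeping the best of logarithmically many runs of the method of Asi et al. (2021). The point $x/(1+\max_iv_i(x)/r)$ is feasible by convexity. Its distance from $X$ is at most $\phi(x)\le\operatorname{dist}(X,\mathcal K)+\epsilon\sqrt d$. The error therefore remains $O(\epsilon\sqrt d)$, and the expected cost is within the bound of Theorem 1.

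## 7 Conclusions

Learning which constraints to check, from remembered values, works for sampling as well as for optimization. At constant Wasserstein accuracy it reduces the number of passes from about $d$ to about $d^{1/3}$, which is optimal.

We have not determined the complexity for $m<d^{4/3}$, or its exact dependence on $\epsilon$ and $r$. In total variation, about $\sqrt d$ passes are necessary, and we do not know whether they suffice.

## A Strongly Log-Concave Distributions

We use two standard facts about an $\alpha$-strongly log-concave distribution $\nu$ (see Bakry et al., 2014). The first is Talagrand's inequality: for every distribution $\rho$,
$$W^2(\rho,\nu)\le\tfrac2\alpha\,\mathrm{KL}(\rho\|\nu).\tag{1}$$
The second is concentration: for every $1$-Lipschitz $\phi$ and real $t$,
$$\mathbb E_\nu e^{t(\phi-\mathbb E_\nu\phi)}\le e^{t^2/2\alpha}.\tag{2}$$

By the usual sub-Gaussian maximal inequalities, (2) implies
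$$\mathbb E_\nu\max_i(v_i-\mathbb E_\nu v_i)\le\sqrt{\tfrac{2\ln m}{\alpha}}\qquad\text{and}\qquad\mathbb E_\nu\|v-\mathbb E_\nu v\|_\infty^2\le\tfrac{4\ln2m}{\alpha}.\tag{3}$$
Coupling $\rho$ optimally with $\nu$, and using (1) and $L\ge\ln2m$, gives
$$\mathbb E_\rho\|v-\mathbb E_\nu v\|_\infty^2\le\tfrac4\alpha\left(\mathrm{KL}(\rho\|\nu)+2L\right).\tag{4}$$

We also need a crude bound on the effect of a penalty. Let $\nu_0\propto e^{-\psi}$ and $\nu\propto e^{-\psi-U}$, where $\psi$ is $\alpha$-strongly convex with minimizer $z$, and $U$ is convex and $M$-Lipschitz. The two KL divergences between them sum to $\mathbb E_{\nu_0}U-\mathbb E_\nu U\le MW(\nu_0,\nu)$, so (1) gives $W(\nu_0,\nu)\le M/\alpha$. Integration by parts gives $\mathbb E_{\nu_0}\|x-z\|^2\le d/\alpha$. Hence, if $\alpha\ge1$ and $M\ge\sqrt d$,
$$\mathbb E_\nu\|x-z\|^2\le4M^2.\tag{5}$$

**Proof of Lemma 1.** For $t\ge0$, let $Z(t)$ be the integral of $e^{-f}$ over $\{\max_ig_i\le t\}$, and put $\lambda=1+t/r$. By convexity of the $g_i$, this set is contained in $\lambda\mathcal K$. By convexity of $f$,
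$$f(\lambda x)\ge f(x)+(\lambda-1)(f(x)-f(0))\ge f(x)-(\lambda-1)d.$$
Therefore $Z(t)\le\lambda^de^{(\lambda-1)d}Z(0)\le e^{2dt/r}Z(0)$. For any $c>2d/r$, it follows that
$$Z(0)\le\int e^{-f-c\max_iv_i}=\int_0^\infty ce^{-ct}Z(t)\,dt\le\frac{Z(0)}{1-2d/rc}.$$
Taking $c=\gamma$ shows that $\mathrm{KL}(\pi\|\pi_\gamma)\le\ln(4/3)$, and (1) gives the first claim. Taking $c=\gamma/2$ shows that $\mathbb E_{\pi_\gamma}e^{F/2}\le(1-1/2\Gamma)^{-1}\le e^{1/\Gamma}$, and Jensen's inequality gives the second. ∎

**Proof of Lemma 2.** Set
$$s=\frac{\kappa}{2M^2+4\beta d}\le\frac1\beta,\qquad T_1=\left\lceil\frac1{s\alpha}\right\rceil,\qquad T_0=T_1\left\lceil\ln\left(1+\frac{4\alpha M^2}{\kappa}\right)\right\rceil.$$
Write $z'=z_{t-1}-s\nabla\psi(z_{t-1})$. For every point $w$, the standard gradient and stochastic subgradient inequalities give
$$\|z'-w\|^2\le(1-s\alpha)\|z_{t-1}-w\|^2-2s(\psi(z')-\psi(w)),$$
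$$\mathbb E[\|z_t-w\|^2\mid x_t]\le\|x_t-w\|^2-2s(U(x_t)-U(w))+s^2M^2.$$
We apply these with $w\sim\nu$ optimally coupled to $z_{t-1}$ and to $x_t$, respectively.

For the noise step, identify random variables with their laws and let $H(\rho)=\int\rho\ln\rho$. The evolution variational inequality for the heat flow (Durmus et al., 2019, Lemma 5) states that
$$W^2(x_t,\nu)\le W^2(z',\nu)-2s(H(x_t)-H(\nu)).$$
Smoothness gives $\mathbb E\psi(x_t)\le\mathbb E\psi(z')+\beta sd$. Combining these four inequalities, with $D_t=W^2(z_t,\nu)$,
$$D_t\le(1-s\alpha)D_{t-1}-2s\,\mathrm{KL}(x_t\|\nu)+s\kappa/2.$$

By (5), $D_0\le4M^2$. Dropping the KL term therefore gives $D_{T_0}\le3\kappa/2\alpha$. Summing over the last $T_1$ steps, the average KL divergence is at most $D_{T_0}/(2sT_1)+\kappa/4\le\kappa$. Convexity of the KL divergence completes the proof. ∎

## B Analysis of PairSampler

Throughout this appendix, $\psi_y$ is $\alpha$-strongly convex and $\beta$-smooth, with $\alpha=1+1/\eta$ and $\beta=d+1/\eta$. Our parameter choices ensure that $\delta\ge64$, $\delta^2\ge d/256$ and $\eta\le1/128$.

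### B.1 Substitute Penalties

We drop the subscript $y$ when it is fixed. For any two penalties, $e^{A(U)-A(U')}=\mathbb E_{\nu_U}e^{U-U'}$, so Jensen's inequality gives
$$A(U')\le A(U)+\mathbb E_{\nu_U}[U'-U].\tag{6}$$

**Proof of Lemma 3.** Let $\lambda$ maximize $A(\gamma\langle\lambda,v\rangle)$ over the simplex, and let $V=\gamma\langle\lambda,v\rangle$. The gradient with respect to $\lambda$ is $\gamma\mathbb E_{\nu_V}v$, so optimality implies that $\mathbb E_{\nu_V}V=\gamma\max_i\mathbb E_{\nu_V}v_i$. By (3), $\mathbb E_{\nu_V}[F-V]\le\gamma\sqrt{2\eta\ln m}$. Now apply (6). ∎

**Proof of Lemma 4.** Let $\nu^*=\nu_{y^*,F}$. The distribution $\nu_{y,F}$ is the tilt of $\nu^*$ by $e^{\langle y-y^*,x\rangle/\eta}$, so (2) gives
$$\mathrm{KL}(\nu^*\|\nu_{y,F})=\ln\mathbb E_{\nu^*}e^{\langle y-y^*,\,x-\mathbb E_{\nu^*}x\rangle/\eta}\le\frac{\|y-y^*\|^2}{2\alpha\eta^2}.$$
Comparing densities,
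$$\mathrm{KL}(\nu^*\|\nu_{y,U})=\mathrm{KL}(\nu^*\|\nu_{y,F})+\mathbb E_{\nu^*}[U-F]+A_y(F)-A_y(U).$$
Apply (1) to $\nu_{y,U}$, using $\alpha\eta=1+\eta$ and $U-F\le\Gamma F$. This gives the stated inequality with $2/\alpha$ in place of $2\eta$. Since $1/\alpha\le\eta$, the lemma follows with its last parenthesis read as its positive part, which is the only form we use. ∎

### B.2 Learning the Penalty

**Proof of Lemma 5.** Let $p'_i\propto p_ie^{\tau a_i}$. The left-hand side equals $\langle p',a\rangle-\mathrm{KL}(p'\|p)/\tau$, and so is at most $\langle p',a\rangle$.

Any two of the ratios $p'_i/q_i$ are within a factor $e^{2/3}<2$ of each other. Hence a set $S$ with $q(S)=\sigma$ has
$$p'(S)\le\frac{2\sigma}{1+\sigma}\le1-(1-\sigma)^2.$$
Taking $S=\{i:a_i>t\}$ for each $t$ shows that the larger of two draws from $q$ stochastically dominates one draw from $p'$. ∎

The central step is to show that a phase halves the free energy deficit. Fix $y$, let $V=\gamma\langle\lambda,v\rangle$ be given by Lemma 3, and let $A^*=A(V)$. Since $V\le F$, our choice of $\eta$ gives $A(F)-\delta\le A^*\le A(F)$.

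**Lemma 7.** *Suppose that a phase with parameter $b\ge\delta$ starts with $A(U)\ge A^*-b$. Then, with probability at least $3/4$, it ends with $A(U)\ge A^*-b/2$.*

*Proof.* Let $U_k=U_{k-1}+\theta u_k$ be the penalty in round $k$, with free energy $A_k$ and distribution $\nu_k$. Let $\rho_k$ be the law of $X_k$ given the past, so that $\mathrm{KL}(\rho_k\|\nu_k)\le\kappa$ by Lemma 2.

Define $I_k=\mathbf 1\{A_k<A^*-b/2\}$. This indicator is determined before $X_k$ is drawn, and is nonincreasing in $k$ because $u_k\ge0$. It therefore suffices to show that $\mathbb E\sum_{k=1}^NI_k\le N/4$.

*The budget.* Since $\ln(d\nu_k/d\nu_{k-1})=A_k-A_{k-1}-\theta u_k$,
$$\theta\,\mathbb E_{\rho_k}u_k+\mathrm{KL}(\rho_k\|\nu_{k-1})\le A_k-A_{k-1}+\kappa.$$
We have $\sum_kI_k(A_k-A_{k-1})\le b/2$ and $N\kappa\le b/2$, so
$$\mathbb E\sum_kI_k\big(\theta u_k(X_k)+\mathrm{KL}(\rho_k\|\nu_{k-1})\big)\le b.\tag{7}$$
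Both terms in the sum are nonnegative. The second will control the stale rounds, and the first will control the others.

*Stale rounds.* Compare both $v(X_k)$ and $v(X_{k-1})$ with $\mathbb E_{\nu_{k-1}}v$. By (4) and (7),
$$\mathbb E\sum_kI_k\|v(X_k)-v(X_{k-1})\|_\infty^2\le8\eta\sum_k\big(\mathbb E[I_k\mathrm{KL}(\rho_k\|\nu_{k-1})]+\kappa+4L\big)\le8\eta\left(\tfrac32b+4NL\right).$$
A stale round contributes more than $1/(9\tau^2)$ to this sum, and $\tau^2\eta=2^{11}L\delta^2/(N^2b^2)$. Using $b\ge\delta$ and the definition of $N$, the expected number of stale rounds with $I_k=1$ is at most
$$72\cdot2^{11}\left(\frac{3L\delta}{2N^2}+\frac{4L^2}{N}\right)\le\frac N8.$$

*Other rounds.* Let $J_k$ indicate that $I_k=1$ and round $k$ is not stale. The rounds with $I_k=1$ form an initial segment, so the normalizing constants of their $p$-updates telescope. By Lemma 5,
$$\frac1\tau\ln\left(\frac1m\sum_i\exp\Big(\tau\sum_kJ_kv_i(X_k)\Big)\right)\le\sum_kJ_ku_k(X_k).$$
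Thus $\sum_kJ_kv_i(X_k)\le\sum_kI_ku_k(X_k)+L/\tau$ for every $i$. Averaging over $i\sim\lambda$ and using (7),
$$\mathbb E\sum_kJ_kV(X_k)\le\frac{\gamma b}{\theta}+\frac{\gamma L}{\tau}=\frac{Nb}{32}.\tag{8}$$

We now bound the same sum from below. For any distributions $\rho,\nu$ and event $E$, the log-sum inequality gives $\int_E\ln(d\rho/d\nu)\,d\rho\ge\rho(E)\ln\rho(E)\ge-1/e$. Applying this to $(\rho_k,\nu_V)$ on $E$, and to $(\rho_k,\nu_k)$ on the complement of $E$, yields
$$\int_E\ln\frac{d\nu_k}{d\nu_V}\,d\rho_k=\int_E\ln\frac{d\rho_k}{d\nu_V}\,d\rho_k-\int_E\ln\frac{d\rho_k}{d\nu_k}\,d\rho_k\ge-\kappa-1.$$
When $I_k=1$, the integrand on the left is $V-U_k+A_k-A^*\le V-b/2$. Taking $E$ to be the event that the round is not stale,
$$\mathbb E[J_k(V(X_k)-b/2)]\ge-\kappa-1\ge-b/32.$$
Summing over $k$ and comparing with (8) gives $\mathbb E\sum_kJ_k\le N/8$. Adding the stale rounds gives $\mathbb E\sum_kI_k\le N/4$. ∎

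**Proof of Lemma 6.** The initial penalty has weight $\gamma$, and each of the $L^2$ phases adds weight $N\theta=64\gamma$. Hence $0\le U\le\Gamma F$ throughout, and its stochastic subgradients have norm at most $\Gamma\gamma$.

Initially, $F-U$ is $2\gamma$-Lipschitz and vanishes at $\operatorname{argmin}\psi_y$. By (5) and (6),
$$A(F)-A(U)\le4\gamma^2\le2^L.$$
This remains true afterwards, since $A(U)$ never decreases. In particular, the hypothesis of Lemma 7 holds for the first value of $b$.

If the hypothesis holds for some $b$, then after its $L$ phases it holds for $b/2$, except with probability $4^{-L}$. So, except with probability $L4^{-L}\le2^{-L}$, we end with $A(U)\ge A^*-\delta\ge A(F)-2\delta$. The positive part of the deficit therefore has expectation at most $2\delta+1\le3\delta$.

There are $O(L^2N)$ passes and calls to Algorithm 1. Because $\delta^2\ge d/256$, we have $\beta d=\tilde O(\gamma^2)$. By Lemma 2, a call with tolerance $\kappa$ takes
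$$\tilde O(\gamma^2\eta/\kappa)=\tilde O(\delta^2/\kappa)\tag{9}$$
steps, each making two checks. With $\kappa=\delta/2N$, the total is $\tilde O(mN+\delta N^2)$. ∎

### B.3 Proof of Theorem 1

Let $D_t$ be the squared Wasserstein distance between the $t$th iterate $x$ of Algorithm 3 and $\pi_\gamma$. Couple $x$ optimally with $x^*\sim\pi_\gamma$, and add the same Gaussian noise to both to obtain $y$ and $y^*$. A draw from $\nu_{y^*,F}$ again has law $\pi_\gamma$.

Suppose first that the next iterate were drawn exactly from $\nu_{y,U}$. By Lemmas 1, 4 and 6, its squared distance from $\pi_\gamma$ would be at most
$$\frac{D_t}{(1+\eta)^2}+2\eta(3\delta+2)\le\frac{D_t}{(1+\eta)^2}+8\eta\delta.$$
By Lemma 2 and (1), the actual iterate is within squared distance $2\eta^2\delta$ of this exact draw. The inequality $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ now gives
$$D_{t+1}\le\frac{D_t}{1+\eta}+10(1+\eta)\eta\delta.$$

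By (5), $D_0\le4\gamma^2\le2^L$. Since $(1+\eta)^{1/\eta}\ge2$, after $\lceil L/\eta\rceil$ iterations we have $D_t\le1+10(1+\eta)^2\delta\le12\delta$. Lemma 1 then yields
$$W(\rho,\pi)\le\sqrt{12\delta}+1\le4\sqrt\delta=\epsilon\sqrt d.$$

By Lemma 6 and (9), each iteration makes $\tilde O(m\delta^{1/3}+\delta^{5/3}+\delta/\eta)$ checks. Multiplying by $\lceil L/\eta\rceil=\tilde O(1/\epsilon^4r^2)$ and substituting $\delta=\epsilon^2d/16$ gives the stated total. ∎

## C Proofs of the Lower Bounds

Both constructions use a known convex function $g_0$ and a collection of hidden affine functions $\ell_j$. Each $\ell_j$ is assigned an independent uniform index $\iota(j)\in\{1,\dots,m\}$, and
$$g_i=\max\big(\{g_0\}\cup\{\ell_j:\iota(j)=i\}\big).$$
The oracle breaks ties in favor of $g_0$, and then of the smallest $j$. All of these functions will be $1$-Lipschitz and equal to $-1$ at the origin. The target does not depend on $\iota$.

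### C.1 Proof of Theorem 2

Let $t=4\sqrt{\ln(2md)}$, and let $n$ be the largest even integer with $120nt\le\sqrt{d/n}$. Then $n\ge2$ and $n=\Theta((d/\ln(2md))^{1/3})$. Let $a_0$ be a standard basis vector, and draw $a_1,\dots,a_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define
$$f(x)=\tfrac12\|x-\sqrt d\,a_0\|^2,\qquad g_0(x)=\frac{\|x\|}{3\sqrt d}-1,$$
$$\ell_1(x)=\frac{\langle a_0/\sqrt n-a_1,x\rangle}{6t}-1,\qquad\ell_j(x)=\frac{\langle a_{j-1}-a_j,x\rangle}{6t}-1\quad(2\le j\le n).$$
Below, $o(1)$ denotes a quantity that tends to zero as $d$ grows, uniformly in $m$.

*Where the target lies.* By Hoeffding's inequality, with probability $1-o(1)$ all inner products between distinct $a_j$ are at most $t/\sqrt d$ in magnitude. Their Gram matrix then has eigenvalues in $[0.9,1.1]$. On this event there is a point $x^\circ$ with
$$\langle a_0,x^\circ\rangle=\tfrac12\sqrt d,\qquad\langle a_j,x^\circ\rangle=\tfrac12\sqrt{d/n}\ \ (j\ge1),\qquad\|x^\circ-\sqrt d\,a_0\|^2=\|x^\circ\|^2\le\tfrac59d.$$

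The symmetric set $S=\{\xi:\|\xi\|\le2\sqrt d,\ \max_j|\langle a_j,\xi\rangle|\le t\}$ has standard Gaussian measure at least $1/2$, and $x^\circ+S\subseteq\mathcal K$. Translating a symmetric set by $w$ multiplies its Gaussian measure by at least $e^{-\|w\|^2/2}$. Hence $\mathcal N(\sqrt d\,a_0,I)$ gives $\mathcal K$ mass at least $\frac12e^{-5d/18}$.

The same Gaussian gives $\{\langle a_0,x\rangle\le\sqrt d/10\}$ mass at most $e^{-0.4d}$. So $X^*\sim\pi$ has $\langle a_0,X^*\rangle>\sqrt d/10$ with probability $1-o(1)$, in which case the constraints force
$$\langle a_j,X^*\rangle\ge\tfrac1{10}\sqrt{d/n}-6tn\ge\tfrac1{20}\sqrt{d/n}\qquad\text{for all }j\ge1.$$

The output $X$ of an accurate sampler can be coupled with $X^*$ so that $\|X-X^*\|\le\sqrt d/100$ with probability at least $15/16$. Since $\|\sum_{j>n/2}a_j\|^2\le0.55n$, with probability at least $15/16-o(1)$ we have
$$\|X\|\le4\sqrt d\qquad\text{and}\qquad\sum_{j>n/2}\langle a_j,X\rangle\ge\frac{\sqrt{nd}}{60}.\tag{10}$$

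*What the algorithm can learn.* Suppose that it makes at most $mn/160$ checks. Consider a modified oracle that proceeds in stages $j=1,\dots,n$. During stage $j$ it ignores $\ell_{j+1},\dots,\ell_n$, and the stage ends immediately after its first check of index $\iota(j)$.

A query point $z$ chosen during stage $j$ is independent of $a_j,\dots,a_n$. Treat the output as one more query point. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such $z$ satisfies
$$|\langle a_l,z\rangle|\le t\|z\|/\sqrt d\qquad\text{for all }l\ge j.$$
On this event $\ell_l(z)\le g_0(z)$ for all $l>j$, so the modified and true oracles produce the same execution.

Until stage $j$ ends, the algorithm learns nothing about $\iota(j)$ except that it differs from the indices tried during that stage. So the stage ends within $m/40$ checks with probability at most $1/40$. By Markov's inequality, with probability at least $0.9$ there are at most $n/4$ such short stages. The budget allows at most $n/4$ longer ones.

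Thus, with probability at least $0.9-o(1)$, at most $n/2$ stages are completed, and $|\langle a_j,X\rangle|\le t\|X\|/\sqrt d$ for every $j>n/2$. If also $\|X\|\le4\sqrt d$, then the sum in (10) is at most $2nt\le\sqrt{d/n}/60$. This contradicts (10). ∎

### C.2 Proof of Theorem 3

Let $n\le d-1$ be at least a sufficiently large universal constant, and put $h=n^{-1/2}$ and $k=\lfloor d/(n+1)\rfloor\ge d/4n$. Take $f(x)=\|x\|^2/2$. Form $k$ disjoint blocks of coordinates, each written as $(u,x_1,\dots,x_n)$. Let $\mathcal M$ be the set on which every block satisfies
$$|u|\le1\qquad\text{and}\qquad\sum_j\max\{0,x_j-2+2h\}\le5.$$
This set is convex and contains the unit ball. Let $g_0$ be its gauge function minus one. Each block has $n$ hidden functions
$$\ell_j=\tfrac12(x_j-h\sigma_ju)-1,$$
where all signs $\sigma_j\in\{\pm1\}$ are independent and uniform. For each block, let $Z=h\sum_j\sigma_j$, so that $\mathbb EZ^2=1$.

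*The target is correlated with $Z$.* Under $\pi$ the blocks are independent. Fix a block and a value $u\in[-1,1]$, and first impose only the facets $x_j\le2+h\sigma_ju$. The $x_j$ are then independent, with densities at most $1/2$. Each term of the sum defining $\mathcal M$ lies in $[0,3h]$ and has mean at most $9h^2/4$. The sum therefore has mean at most $9/4$ and variance at most $27h/4$. By Chebyshev's inequality, it exceeds $5$ with probability at most $h$.

Let $\Phi$ be the standard Gaussian distribution function. Up to normalization, the density of $u$ on $[-1,1]$ is
$$e^{-u^2/2+O(h)}\prod_j\Phi(2+h\sigma_ju)\ \propto\ \exp\left(c_1Zu-c_2u^2+O(h)\right),$$
where $c_1,c_2>0$ are universal. Here we expanded $\ln\Phi$ to second order and used $nh^3=h$.

Without the $O(h)$ term, the mean of this density is an odd, strictly increasing function of $Z$ that does not depend on $n$. The Paley–Zygmund inequality gives $\Pr\{|Z|\ge1/2\}\ge3/16$. For large $n$, it follows that $\mathbb E[Zu]\ge c_3$ for a universal $c_3>0$. Collecting the blocks into vectors $\mathbf Z,\mathbf u\in\mathbb R^k$,
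$$\mathbb E\langle\mathbf Z,\mathbf u\rangle\ge c_3k.\tag{11}$$

*Few facets are visible at once.* Consider a query point with gauge $\lambda$. If $\lambda=0$, then no $\ell_j$ exceeds $g_0$ there. Otherwise, the point divided by $\lambda$ lies in $\mathcal M$, and $\ell_j>g_0$ requires $x_j/\lambda>2-h$. Call facet $j$ *tested* by the query if this last inequality holds. This condition does not involve the signs. Each tested facet contributes more than $h$ to the sum defining $\mathcal M$, so a query tests at most $5k\sqrt n$ facets in total.

Strengthen the oracle as follows. A check of index $i$ reveals, for each tested facet, whether $\iota(j)=i$. If so, it also reveals $\sigma_j$, and we call the facet *found*. These answers determine those of the original oracle.

For any $a>0$, a facet is found within its first $am$ tests with probability at most $a$. Indeed, the indices that would be tried if all of its tests failed are independent of $\iota(j)$. With a budget of $Q$ checks, at most $5Qk\sqrt n/(am)$ facets are tested more than $am$ times. Take $a=c_3^2/8$ and suppose that $Q\le a^2m\sqrt n/5$. Then the number $R$ of found facets satisfies
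$$\mathbb ER\le2akn=c_3^2kn/4.$$

*The output is less correlated.* Let $\hat{\mathbf u}$ consist of the $u$-coordinates of the output, clipped to $[-1,1]$. Let $\mathbf Z'$ be the contribution to $\mathbf Z$ of the found facets. Given the transcript, the remaining signs are uniform. Each sign is also uniform at the moment when it is revealed, so the coordinates of $\mathbf Z'$ are martingales and $\mathbb E\|\mathbf Z'\|^2=\mathbb ER/n$. Therefore
$$\mathbb E\langle\mathbf Z,\hat{\mathbf u}\rangle=\mathbb E\langle\mathbf Z',\hat{\mathbf u}\rangle\le\sqrt{k\,\mathbb ER/n}\le c_3k/2.\tag{12}$$

Suppose that the Wasserstein error is at most $\epsilon\sqrt d$ on every instance. Then the left-hand sides of (11) and (12) differ by at most $\epsilon\sqrt d\,\mathbb E\|\mathbf Z\|\le\epsilon\sqrt{dk}$, which forces $\epsilon\ge c_3/(4\sqrt n)$. Choosing $n=\min\{d-1,\lfloor c_3^2/32\epsilon^2\rfloor\}$ gives a contradiction. Hence $Q>a^2m\sqrt n/5$, which is the first claim.

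For the second claim, take $n=d-1$, so that $k=1$. A total variation error of $c$ allows the left-hand sides of (11) and (12) to differ by at most $2c\,\mathbb E|Z|\le2c$. This is a contradiction when $c<c_3/4$. ∎
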